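\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\Veff}{V_{\rm eff}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\title{The ``birth of a cut'' by Gram--Schmidt orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Eynard's asymptotics at the birth of a cut in the $n\times n$ Hermitian matrix model with weight $\ee^{-NV}$. The potential is real analytic, with one regular cut and one exterior critical point of arbitrary order, and $n-N=O(\ln N)$. We obtain the partition function relative to that of the old cut, the recurrence coefficients and, near the new cut, the orthogonal polynomials, their Hilbert transforms and the kernel. The proof uses Hermite polynomials, Cauchy's formula and two Gram--Schmidt orthogonalizations. It needs no Riemann--Hilbert analysis, and it is uniform through the values of $n$ at which the new cut gains an eigenvalue.
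\end{abstract}

\section{Introduction}

The eigenvalues of a large Hermitian random matrix with an analytic potential fill finitely many intervals, called cuts. A new cut is born when a well of the effective potential, located at a point $e$ outside the spectrum, comes down to the Fermi level. Eynard \cite{E} described this transition for one regular old cut and a well of order $2\nu$. Its natural parameter is a multiple $u$ of $(n-N)/\ln N$. The well holds $k$ eigenvalues, where $k$ is the nonnegative integer nearest to $u$, and they are distributed as in the $k\times k$ model with potential $y^{2\nu}/2\nu$. The recurrence coefficients contain a power of $N$ whose exponent is a sawtooth function of $u$.

The derivation in \cite{E} is a mean field computation. Proofs were given by Claeys \cite{C} for $\nu=1$, and by Mo \cite{M} and Bertola and Lee \cite{BL} for all $\nu$. All three use the steepest descent method for Riemann--Hilbert problems \cite{DKMVZ}. They modify the equilibrium measure or the potential, open lenses, and build an outer parametrix, two Airy parametrices and a parametrix at $e$. When $u$ is near a half-integer, the parametrices need a further correction \cite{C,BL}. These papers concern the polynomials and the kernel; for the recurrence coefficients, see the discussion in \cite[\S3.4.3]{CG}.

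Our proof replaces these constructions by one observation. Write the scalar product of polynomials as an integral over the old cut plus an integral over the rest of the line. There is a basis which is almost orthogonal for both integrals, with squared norms close to $1$ and to $\lambda_j\asymp N^{(2u-2j-1)/2\nu}$ respectively. The new cut therefore multiplies the partition function by about $\prod_j(1+\lambda_j)$, and its $j$th level is occupied with probability about $\lambda_j/(1+\lambda_j)$. All the formulas follow from this, for bounded $u$, and half-integers need no separate treatment. The asymptotics needed on the old cut are also proved here, by a change of variable in the Hermite polynomials.

Several ideas are borrowed. The splitting into old and new cut, the effective model and the final formulas are Eynard's. Powers of the Blaschke factor $B$ used below occur in the outer parametrix of \cite{BL}. Related linear algebra for finitely many exterior point masses is in \cite{BPSS}. For planar Coulomb gases with an exterior curve of outliers, the sum of a Hardy norm and an exterior norm is used in \cite{AJ}, following \cite{AC}. Our change of variable is that of the theory of two turning points \cite{O}, and it was applied to matrix models in \cite{Sh,BFG}. Identifying a polynomial through approximate orthogonality is a standard device; see for instance \cite{HW}.

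\bigskip
\noindent{\bf Outline of the article:}\\
- Section 2 contains the hypotheses and the notation.\\
- Section 3 treats the old cut alone.\\
- Section 4 adds the new cut and constructs the basis.\\
- Section 5 states the theorem, completes its proof and compares it with \cite{E}.\\
- Section 6 concludes, and the appendix proves the facts used about Hermite polynomials.

\section{Setting}

\subsection{Orthogonal polynomials}

Let $V$ be real analytic on $\R$, with $V(x)/\ln|x|\to+\infty$ as $|x|\to\infty$. Put $w=\ee^{-NV}$ and $\sqrt w=\ee^{-NV/2}$. The large parameter $N$ need not be an integer. Let $\pi_n$ be the monic orthogonal polynomials for $w$, with squared norms $h_n$ and recurrence
\[
x\pi_n=\pi_{n+1}+\beta_n\pi_n+\gamma_n^2\pi_{n-1},\qquad \gamma_n^2=h_n/h_{n-1}.
\]
The partition function is
\[
Z_n=\frac1{n!}\int_{\R^n}\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i)\,dx_i=h_0\cdots h_{n-1}.
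\]
It equals the Gram determinant of $1,x,\dots,x^{n-1}$ \cite{Sz}. We also set
\begin{equation}\label{defs}
\hat\pi_n(z)=\int\frac{\pi_n(x)w(x)}{z-x}\,dx,\quad
\psi_n=\frac{\pi_n\sqrt w}{\sqrt{h_n}},\quad
\phi_n=\frac{\hat\pi_n}{\sqrt{h_n}\sqrt w},\quad
K_n(x,x')=\sum_{j<n}\psi_j(x)\psi_j(x').
\end{equation}

We need two facts about Hilbert transforms. First, for any weight and any polynomial $R$ of degree at most $n$,
\begin{equation}\label{mult}
R(z)\hat\pi_n(z)=\int\frac{R(x)\pi_n(x)w(x)}{z-x}\,dx,
\end{equation}
because $(R(z)-R(x))/(z-x)$ is orthogonal to $\pi_n$. The second is the following bound.

\medskip\noindent{\bf (C)} {\it Let $\varphi\in L^1(\R)$ be analytic on a fixed closed disc with real centre. On the nonreal points of the concentric disc of half the radius, $\int\varphi(x)(z-x)^{-1}dx$ and its derivative are $O(\|\varphi\|_{L^1}+\sup_{\rm disc}|\varphi|)$.}

\medskip\noindent To see this, replace the diameter by the half circle on the side opposite to $z$.

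\subsection{The critical point}

We assume that there is a probability measure $d\mu=M(x)\sqrt{4-x^2}\,dx$ on $[-2,2]$, with $M$ analytic and positive on $[-2,2]$, such that the following holds. With $g(z)=\int\ln(z-x)\,d\mu(x)$, the effective potential $\Veff=V-2\operatorname{Re}g$ vanishes on $[-2,2]$ and at one point $e=2\cosh\phi_e$, $\phi_e>0$, and is positive elsewhere on $\R$. Near $e$ we continue $\Veff$ analytically and write
\[
\Veff(x)=\frac{(c(x-e))^{2\nu}}{2\nu}\,\bigl(1+O(x-e)\bigr),\qquad c>0,\quad\nu\ge1.
\]
The polynomial potentials of \cite[\S4]{E} satisfy these hypotheses once $V$ is replaced by $(V-\Veff(e))/T_c$, with $c^{2\nu}=2\sinh\phi_e\,Q(e)/T_c$ in the notation used there. Restoring the additive constant multiplies each $h_n$ by $\ee^{-N\Veff(e)/T_c}$, and does not affect $\beta_n,\gamma_n,\psi_n,\phi_n$ or $K_n$.

Off $[-2,2]$, define $\La(z)$ by $z=\La+\La^{-1}$ and $|\La|>1$, so that $\sqrt{z^2-4}=\La-\La^{-1}$. Put $\kappa=\La(e)=\ee^{\phi_e}$. The scaling is
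\begin{equation}\label{scaling}
\eps=N^{-1/2\nu},\qquad n=N+p,\qquad p=\frac{u\ln N}{2\nu\phi_e},\qquad x=e+\frac{\eps y}{c}.
\end{equation}
Thus $\kappa^p=\eps^{-u}$. We fix $U,Y>0$ and an integer $L\ge2U+3$. All estimates are for $N\to\infty$, uniformly in $|u|\le U$. They remain valid if $n$ is shifted by a bounded amount, which changes $u$ by $o(1)$.

\subsection{The effective matrix model}

The model weight is
\[
W(y)=\exp\Bigl(-\frac{y^{2\nu}}{2\nu}+ty\Bigr),\qquad t=\frac{p\,\eps}{c\sinh\phi_e}=O(\eps\ln N).
\]
The small linear term, which is absent from \cite{E}, saves a factor $\ln N$ in the errors. Define $\psi_{j,\nu}$, $\phi_{j,\nu}$ and $K_{j,\nu}$ from $W$ as in \eqref{defs}. Let $h_{j,\nu}$ be the squared norm of the $j$th monic polynomial at $t=0$. The squared norm is a smooth even function of $t$, so for $W$ it is $h_{j,\nu}+O(t^2)=h_{j,\nu}+O(\eps)$. Following \cite{E}, put
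\[
A=4c\sinh^2\phi_e,\qquad A_k=A^{-k^2}(2\pi)^{-k}\prod_{j<k}h_{j,\nu}.
\]
The numbers announced in the introduction are
\begin{equation}\label{lambda}
\lambda_j=\eps^{2j+1-2u}\,\frac{A_{j+1}}{A_j}=\frac{h_{j,\nu}}{2\pi}\,\kappa^{2p}\Bigl(\frac\eps A\Bigr)^{2j+1},\qquad j\ge0.
\end{equation}

\section{Classical limit on the old cut}

\subsection{Change of variable}

The Gaussian potential $V_0=x^2/2-1$ has the semicircle law $\mu_0$ as equilibrium measure, with $g_0=\ln\La+\frac12\La^{-2}$. Put $w_0=\ee^{-NV_0}$, and define $\zeta:[-2,2]\to[-2,2]$ by $\mu_0[\zeta(x),2]=\mu[x,2]$.

The functions $\mu[x,2]^{2/3}$ and $\mu_0[x,2]^{2/3}$ are analytic at $2$ and have a simple zero there. The endpoint $-2$ is similar. So $\zeta$ is analytic with $\zeta'>0$ on $[-2,2]$, and extends to a conformal map of a neighbourhood of this interval. There
\begin{equation}\label{transport}
g-\tfrac12V=(g_0-\tfrac12V_0)\circ\zeta,
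\end{equation}
since both sides have the boundary values $\pm i\pi\mu[x,2]$ on the cut.

Let $\Gamma_j$ be the ellipse $\ln|\La|=j\delta$. Fix $\delta>0$ so small that $\Gamma_4$ and its interior lie in that neighbourhood, that $e$ is outside $\Gamma_4$, and that $\ee^{8\delta|p|}\le N^{1/3}$ for $|u|\le U+1$. Let $I$ be the real interval enclosed by $\Gamma_3$, and $J=\R\setminus I$. We write $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ for the scalar product and norm of $L^2(I,w)$, and similarly for $J$. A bar, as in $\bar\pi_n,\bar h_n,\bar Z_n$, refers to the weight $w\mathbf 1_I$. Finally put
\[
F_n=\La^n\,(1-\La^{-2})^{-1/2}\,\ee^{N(g-\ln\La)},\qquad \eta=N^{-2/3}.
\]
The function $F_n$ is analytic and zero-free off $[-2,2]$, and $F_n\sim z^n$ at infinity. Its two boundary values on the cut are complex conjugates, and
\begin{equation}\label{modulus}
|F_{n,\pm}|^2\,w=(4-x^2)^{-1/2}.
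\end{equation}

\begin{proposition}\label{old}
We have $\bar h_n=2\pi+O(\eta)$, and $\bar\pi_n=F_n(1+O(\eta))$ uniformly on and outside $\Gamma_2$. For $z$ near $e$,
\begin{equation}\label{oldhilb}
\int_I\frac{\bar\pi_n(x)^2w(x)}{z-x}\,dx=\frac{2\pi}{\sqrt{z^2-4}}+O(\eta).
\end{equation}
\end{proposition}

The proof occupies the rest of this section.

\subsection{Transplanted Hermite polynomials}

Let $H_m$, $\hat H_m$ and $F^0_m$ be the functions $\pi_m$, $\hat\pi_m$ and $F_m$ of the weight $w_0$. The appendix proves that, for $0\le m-N\le2$,
\begin{equation}\label{hermite}
H_m=F_m^0\,\bigl(1+O(1/N)\bigr),\qquad H_m\hat H_m=\frac{2\pi+O(1/N)}{\sqrt{z^2-4}},
\end{equation}
locally uniformly in $\C\setminus[-2,2]$, including both boundary values on the real axis.

Take $m=\lceil N\rceil$ and set, for $j=0,1$,
\[
G=F_n\sqrt w,\quad \hat G=\frac1{G\sqrt{z^2-4}},\qquad
G_j=(F^0_{m+j}\sqrt{w_0})\circ\zeta,\quad \hat G_j=\frac1{G_j\sqrt{\zeta^2-4}}.
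\]
Since $G_1\hat G_0-G_0\hat G_1=1$, the functions $a=G_1\hat G-\hat G_1G$ and $b=\hat G_0G-G_0\hat G$ solve
\begin{equation}\label{ab}
aG_0+bG_1=G,\qquad a\hat G_0+b\hat G_1=\hat G.
\end{equation}
By \eqref{modulus}, $\hat G_\pm=\mp iG_\mp$ on the cut, and the same holds for $G_0$ and $G_1$. Hence $a$ and $b$ have no jump. They are $O(|z\mp2|^{-1/2})$ at $\pm2$, so they are analytic on and inside $\Gamma_4$. They are real on the real axis. Define
\[
\Pi=\frac{\sqrt{w_0}(\zeta)}{\sqrt w}\bigl(aH_m(\zeta)+bH_{m+1}(\zeta)\bigr),\qquad
\hat\Pi=\frac{\sqrt w}{\sqrt{w_0}(\zeta)}\bigl(a\hat H_m(\zeta)+b\hat H_{m+1}(\zeta)\bigr).
\]

Between $\Gamma_1$ and $\Gamma_4$, \eqref{transport} gives $|G/G_j|\asymp|\La|^p$, so $|a|+|b|=O(|\La|^{|p|})$. In each equation of \eqref{ab}, the terms on the left are therefore at most $O(|\La|^{2|p|})=O(N^{1/3})$ times the right side. With \eqref{hermite} we get, on this closed annulus,
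\begin{equation}\label{match}
\Pi=F_n\,(1+O(\eta)),\qquad \hat\Pi=\frac{2\pi+O(\eta)}{F_n\sqrt{z^2-4}}.
\end{equation}
On $I$ we have $\hat\Pi_--\hat\Pi_+=2\pi i\,\Pi w$. Cauchy's theorem in the two halves of the ellipse gives, for $\varphi$ analytic on and inside $\Gamma_3$,
\begin{equation}\label{contour}
\int_I\varphi\,\Pi\, w\,dx=\frac1{2\pi i}\oint_{\Gamma_3}\varphi\,\hat\Pi\,dz.
\end{equation}

\subsection{$\Pi$ is almost a polynomial}

By \eqref{match} and Cauchy's formula on the annulus, $\ln(\Pi/F_n)=v_{\rm out}-v_{\rm in}$. Here $v_{\rm in}$ is analytic inside $\Gamma_4$ and is $O(\eta)$ on $I$. The function $v_{\rm out}$ is analytic outside $\Gamma_1$, vanishes at infinity, and is $O(\eta)$ on and outside $\Gamma_2$. Thus
\[
P=\Pi\,\ee^{v_{\rm in}}=F_n\,\ee^{v_{\rm out}}
\]
is entire and asymptotic to $z^n$. It is a real monic polynomial of degree $n$.

\subsection{$P$ is almost orthogonal}

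Let $R$ be a real polynomial of degree at most $n$, and let $R_n$ be its coefficient of $z^n$. The function $R/(F_n\sqrt{z^2-4})$ is analytic off the cut and equals $R_n/z+O(z^{-2})$ at infinity. Its boundary values have modulus $|R|\sqrt w\,(4-x^2)^{-1/4}$. Cauchy's formula around the cut and the Cauchy--Schwarz inequality give
\begin{equation}\label{pointwise}
|R|\le C\,\|R\|_I\,|F_n|\quad\text{on and outside }\Gamma_2.
\end{equation}
Take $\varphi=R$ in \eqref{contour}, and use \eqref{match}, \eqref{pointwise} and $\Pi=P(1+O(\eta))$ on $I$. The result is
\[
\langle R,P\rangle_I=2\pi R_n+O(\eta)\,\|R\|_I\,(1+\|P\|_I).
\]
The choice $R=P$ gives $\|P\|_I^2=2\pi+O(\eta)$. For $R=P-\bar\pi_n$ we have $R_n=0$ and $\langle R,P\rangle_I=\|R\|_I^2$, so $\|P-\bar\pi_n\|_I=O(\eta)$. This proves the formula for $\bar h_n$ and, by \eqref{pointwise}, the one for $\bar\pi_n$. Finally $\|\Pi-\bar\pi_n\|_I=O(\eta)$, so \eqref{oldhilb} follows from \eqref{match} and \eqref{contour} with $\varphi(x)=\Pi(x)/(z-x)$. \qed

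\section{Adding the new cut}

\subsection{First orthogonalization}

Let $\Omega$ be the closed exterior of $\Gamma_3$, including $\infty$. Put
\[
B=\frac{\La-\kappa}{\kappa\La-1},\qquad S=\sqrt{\frac{\kappa^2-1}{2\pi}}\;\frac{F_n}{\kappa\La-1},\qquad \ell=\sqrt{\frac{1-\kappa^{-2}}{2\pi}}.
\]
Then $\max_\Omega|B|<1$, and the only zero of $B$ is $e$, with $B'(e)=c/A$. At infinity $B=1/\kappa$ and $S\sim\ell z^{n-1}$.

Orthonormalize $(z-e)^{n-1},(z-e)^{n-2},\dots,1$ in $L^2(I,w)$, in this order, and call the results $f_{n-1},\dots,f_0$. The polynomial $f_j$ vanishes at $e$ to order exactly $j$, with a positive first nonzero Taylor coefficient.

\begin{lemma}\label{first}
For $0\le j\le L$, uniformly in $z,z'\in\Omega$,
\[
f_j=SB^j\,(1+O(\eta)),\qquad
\sum_{i\ge j}f_i(z)f_i(z')=\frac{(SB^j)(z)\,(SB^j)(z')}{1-B(z)B(z')}\,(1+O(\eta)).
\]
In particular $\sum_{i\ge j}|f_i|^2=O(|SB^j|^2)$ on $\Omega$.
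\end{lemma}

\begin{proof}
The functions $\tilde f_j=f_j/(SB^j)$ and
\[
\rho_j(z,z')=\frac{\sum_{i\ge j}f_i(z)f_i(z')}{(SB^j)(z)\,(SB^j)(z')}-\frac1{1-B(z)B(z')}
\]
are analytic off the cut, including at $e$ and $\infty$. We show by induction that $\rho_j=O(\eta)$.

On $\Gamma_2\times\Gamma_3$, the Christoffel--Darboux formula and Proposition \ref{old} give
\[
\sum_{i\ge0}f_i(z)f_i(z')=\frac{\bar\pi_n(z)\bar\pi_{n-1}(z')-\bar\pi_{n-1}(z)\bar\pi_n(z')}{\bar h_{n-1}\,(z-z')}
=\frac{F_n(z)F_n(z')\,(1+O(\eta))}{2\pi\,(\La(z)\La(z')-1)}.
\]
Since
\[
1-B(z)B(z')=\frac{(\kappa^2-1)(\La(z)\La(z')-1)}{(\kappa\La(z)-1)(\kappa\La(z')-1)},
\]
this says that $\rho_0=O(\eta)$ there. The maximum principle extends the bound to $\Omega^2$.

Suppose that $\rho_j=O(\eta)$. From $\tilde f_j(z)\tilde f_j(e)=1+\rho_j(z,e)$ and $\tilde f_j(e)>0$ we get $\tilde f_j=1+O(\eta)$. Hence
\[
B(z)B(z')\,\rho_{j+1}=\rho_j+1-\tilde f_j(z)\tilde f_j(z')=O(\eta).
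\]
As $|B|$ is bounded below on $\Gamma_3$, the maximum principle gives $\rho_{j+1}=O(\eta)$. For the last assertion, take $z'$ to be the complex conjugate of $z$.
\end{proof}

\subsection{Second orthogonalization}

We now use the variable $y$ of \eqref{scaling}. Write $O_*(\eps)$ for a function which is analytic and $O(\eps)$ on the disc $|y|\le2Y$, and whose $L^2(dy)$ norm over $J$ is $O(\eps)$. We claim that, for $j\le L$,
\begin{equation}\label{local}
SB^j\sqrt w=\alpha_j\bigl(y^j\sqrt W+O_*(\eps)\bigr),\qquad
\alpha_j=\sqrt{\frac{c\,\lambda_j}{\eps\,h_{j,\nu}}}\asymp\eps^{j-u}.
\end{equation}
Indeed $S^2w=\frac1{2\pi}B'\La^{2p}\ee^{-N\Veff}$ near $e$, and this identity holds in modulus on all of $J$. For complex $|y|\le\ln N$, Taylor's formula gives
\begin{equation}\label{taylor}
\La^{2p}\ee^{-N\Veff}\simeq\kappa^{2p}\,W(y),\qquad B\simeq\eps y/A,\qquad B'\simeq c/A,
\end{equation}
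each with relative error $O(\eps(1+|y|)^{2\nu+1})$. On the rest of $J$ we have $N\Veff\ge c'(\ln N)^2\ln(2+|x|)$ for some $c'>0$, while $|\La|^{2p}\le(2+|x|)^{C\ln N}$. That part contributes less than any power of $N$ to the norm of either side. This proves \eqref{local}. By Lemma \ref{first}, it also holds with $f_j$ in place of $SB^j$.

Orthogonalize $f_0,f_1,\dots,f_{L-1}$ in $L^2(J,w)$, in this order and without normalizing. Call the results $q_0,\dots,q_{L-1}$, and put $q_j=f_j$ for $j\ge L$.

\begin{lemma}\label{second}
For $j<L$,
\[
q_j=f_j+\sum_{i<j}O(\eps^{j-i})f_i,\qquad
\|q_j\|_J^2=\lambda_j(1+O(\eps)),\qquad
q_j\sqrt w=\sqrt{\frac{c\lambda_j}{\eps}}\,\bigl(\psi_{j,\nu}+O_*(\eps)\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{local}, the Gram matrix of the $L$ functions $f_j\sqrt w/\alpha_j$ in $L^2(dy)$ over $J$ is the moment matrix of $W$ plus $O(\eps)$. The moment matrix tends to a fixed positive definite matrix. So $q_j/\alpha_j=f_j/\alpha_j+\sum_{i<j}c_{ji}f_i/\alpha_i$, where the $c_{ji}$ are within $O(\eps)$ of the coefficients of the $j$th monic orthogonal polynomial of $W$. This gives the last two formulas. The first follows from $\alpha_j/\alpha_i=(\eps/A)^{j-i}$.
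\end{proof}

The first formula is the heart of the proof: making the basis orthogonal on $J$ hardly disturbs its orthonormality on $I$.

\subsection{Result}

\begin{proposition}\label{fermi}
We have
\begin{align}
Z_n&=\bar Z_n\prod_{j<L}(1+\lambda_j)\,(1+O(\eps)),\label{RZ}\\
\frac\eps c\,K_n(x,x')&=\sum_{j<L}\frac{\lambda_j}{1+\lambda_j}\,\psi_{j,\nu}(y)\psi_{j,\nu}(y')+O(\eps)\qquad(|y|,|y'|\le Y),\label{RK}\\
\frac{\pi_{n-1}}{\ell\,h_{n-1}}&=\sum_{j<L}\frac{\kappa^{-j}+O(\eps)}{1+\lambda_j}\,q_j+\frac{S\,(B/\kappa)^L}{1-B/\kappa}\,(1+O(\eps))\qquad\text{on }\Omega.\label{RP}
\end{align}
\end{proposition}

\begin{proof}
Write the Gram matrix of $q_0,\dots,q_{n-1}$ in $L^2(\R,w)$ as $\mathcal G=\mathcal D+\mathcal E$. Here $\mathcal D$ is diagonal, with $d_j=1+\|q_j\|_J^2$ for $j<L$ and $d_j=1$ for $j\ge L$. The matrix $\mathcal E$ has three parts:
\begin{itemize}
\item from $I$, an $L\times L$ block with entries $O(\eps)$, by Lemma \ref{second};
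\item from $J$, a nonnegative block of trace $\sum_{j\ge L}\|f_j\|_J^2=O(\lambda_L)$, by Lemma \ref{first} and \eqref{local};
\item from $J$, two off-diagonal blocks of rank at most $L$, whose Hilbert--Schmidt norm is $O(\sqrt{\lambda_0\lambda_L})=O(\eps^{L+1-2u})$ by Cauchy--Schwarz.
\end{itemize}
So $\mathcal E$ has trace norm $O(\eps)$. Since $\mathcal D\ge1$,
\[
\det\mathcal G=\det\mathcal D\,(1+O(\eps)),\qquad
\mathcal G^{-1}=\mathcal D^{-1}-\mathcal D^{-1}\mathcal E'\mathcal D^{-1},
\]
where $\mathcal E'=\mathcal E(1+\mathcal D^{-1}\mathcal E)^{-1}$ has norm $O(\eps)$. The change of basis from $(f_j)$ to $(q_j)$ has determinant $1$, so $\det\mathcal G=Z_n/\bar Z_n$. This gives \eqref{RZ}.

The reproducing kernel $\sum_{j<n}\pi_j(z)\pi_j(z')/h_j$ equals $q(z)^T\mathcal G^{-1}q(z')$, where $q$ is the column of the $q_j$. For $|y|\le Y$, the two lemmas and \eqref{local} give $\sum_{j\ge L}|q_j^2w|=O(\eps^{2L-2u})$ and $\|\mathcal D^{-1}q\sqrt w\|_{\ell^2}=O(\eps^{-1/2})$. The indices $j\ge L$ and the term with $\mathcal E'$ thus contribute $O(1)$ to $K_n$, and \eqref{RK} follows from Lemma \ref{second}.

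Let $l_j$ be the coefficient of $z^{n-1}$ in $q_j$. The lemmas give $\|l\|_{\ell^2}=O(1)$, and $l_j=\ell\kappa^{-j}+O(\eps)$ for $j<L$. The coefficient of $z'^{\,n-1}$ in the reproducing kernel is
\[
\frac{\pi_{n-1}}{h_{n-1}}=q^T\mathcal G^{-1}l=\sum_j\frac{l_j+l'_j}{d_j}\,q_j,\qquad \|l'\|_{\ell^2}=O(\eps).
\]
Lemma \ref{first} at $z'=\infty$ evaluates $\sum_{j\ge L}l_jf_j$, and Cauchy--Schwarz gives $\sum_{j\ge L}l'_jf_j=O(\eps|SB^L|)$. This is \eqref{RP}.
\end{proof}

\section{Asymptotic regimes}

\subsection{The theorem}

Let $k$ be a nonnegative integer nearest to $u$. Put $\sigma=1$ if $u\ge k$ or $k=0$, and $\sigma=-1$ otherwise. Define
\[
r_\pm=N^{\pm(u-k)/2\nu}\sqrt{A_{k\pm1}/A_k},\qquad r=r_++r_-,\qquad
\theta=\eps\,r_\sigma^2,\qquad D_j=1+\kappa^{2\sigma j}\,\theta.
\]
For $k=0$ we use the conventions $A_{-1}=2\pi/A$, $\psi_{-1,\nu}=0$ and $\phi_{-1,\nu}=W^{-1/2}$. When $u\ge0$, the number $\theta=N^{(|u-k|-1/2)/\nu}A_{k+\sigma}/A_k$ carries the sawtooth exponent.

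\begin{theorem}
Under the hypotheses of Section 2, as $N\to\infty$ and uniformly for $|u|\le U$,
\begin{equation}\label{TZ}
Z_n=\bar Z_n\,\sum_{j=0}^{L}A_j\,N^{(2ju-j^2)/2\nu}\,(1+O(\eps)),
\end{equation}
where $\bar Z_n=(2\pi)^p\bar Z_N(1+O(\eps))$ if $N$ is an integer. Moreover
\begin{equation}\label{Trec}
\begin{gathered}
h_n=2\pi\kappa^{2k}\,\frac{D_1}{D_0}+O(\eps),\\
\gamma_n^2=1+4\sinh^2\phi_e\,\frac{\theta}{D_0^2}+O(\eps),\qquad
\beta_n=4\sinh^2\phi_e\,\frac{\kappa^\sigma\theta}{D_0D_1}+O(\eps).
\end{gathered}
\end{equation}
With $x=e+\eps y/c$ and $x'=e+\eps y'/c$, uniformly for complex $|y|,|y'|\le Y$,
\begin{align}
\psi_{n-1}(x)&=\sqrt{\frac A{2\sinh\phi_e}}\;\frac{\kappa^{-1/2}r_+\psi_{k,\nu}(y)+\kappa^{1/2}r_-\psi_{k-1,\nu}(y)}{\sqrt{D_0D_{-1}}}+O(\eps r),\label{Tpsi1}\\
\psi_{n}(x)&=\sqrt{\frac A{2\sinh\phi_e}}\;\frac{\kappa^{1/2}r_+\psi_{k,\nu}(y)+\kappa^{-1/2}r_-\psi_{k-1,\nu}(y)}{\sqrt{D_0D_{1}}}+O(\eps r),\label{Tpsi2}\\
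\frac\eps c\,K_n(x,x')&=\frac{K_{k,\nu}(y,y')+\theta\,K_{k+\sigma,\nu}(y,y')}{1+\theta}+O(\eps).\label{TK}
\end{align}
Formulas \eqref{Tpsi1} and \eqref{Tpsi2} also hold with every $\psi$ replaced by $\phi$, uniformly for nonreal $|y|\le Y$.
\end{theorem}

In particular, when $u$ stays away from the positive half-integers, $\theta\to0$ and the kernel tends to that of the $k\times k$ model with potential $y^{2\nu}/2\nu$.

We read the theorem off Proposition \ref{fermi}. Note that $\lambda_k=\eps r_+^2$, that $1/\lambda_{k-1}=\eps r_-^2$ if $k\ge1$, and that $r_+r_-\asymp1$. The choice of $k$ and $\sigma$ matters only through the following consequence of \eqref{lambda}.

\medskip\noindent$(*)$ {\it One of the numbers $\lambda_j$ $(k\le j\le L)$ and $1/\lambda_j$ $(0\le j<k)$ is $\theta$, which is $O(1)$. All the others are $O(\eps)$.}

\medskip\noindent
Replacing $n$ by $n+1$ with $k,\sigma$ fixed multiplies each $\lambda_j$ by $\kappa^2$, and so preserves $(*)$. It replaces $r_\pm$ by $\kappa^{\pm1}r_\pm$, $D_j$ by $D_{j+1}$, and $t$ by $t+O(\eps)$. We may therefore shift $n$ by a bounded amount in every formula.

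\subsection{Partition function, coefficient $\gamma_n$ and kernel}

The $j$th term of the sum in \eqref{TZ} is $\lambda_0\cdots\lambda_{j-1}$. By $(*)$, both this sum and the product in \eqref{RZ} equal
\[
\lambda_0\cdots\lambda_{k-1}\,D_0\,(1+O(\eps)).
\]
This proves \eqref{TZ}. The formula for $\bar Z_n$ follows from $\bar h_j=2\pi+O(\eta)$, since $|p|\eta=O(\eps)$. Taking ratios gives $h_n=Z_{n+1}/Z_n$, and then $\gamma_n^2=D_1D_{-1}/D_0^2+O(\eps)$, which is the stated value.

Also by $(*)$,
\begin{equation}\label{occ}
\frac{\lambda_j}{1+\lambda_j}=\frac{\mathbf 1_{j<k}+\theta\,\mathbf 1_{j<k+\sigma}}{1+\theta}+O(\eps).
\end{equation}
So \eqref{RK} gives \eqref{TK}.

\subsection{Coefficient $\beta_n$}

Put $X=B/\kappa$ and note that $\ell S/(1-X)=F_{n-1}/2\pi$. Insert $q_j=S(B^j+O(\eps))$ and \eqref{occ} in \eqref{RP}, and sum the geometric series:
\[
\frac{\pi_{n-1}}{h_{n-1}}=\frac{F_{n-1}}{2\pi D_0}\,\bigl(X^k+\theta X^{k+\sigma}+O(\eps)\bigr)\quad\text{on }\Omega.
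\]
The error is analytic, so its Taylor coefficients at infinity are $O(\eps)$. There
\[
X=\kappa^{-2}\Bigl(1-\frac{2\sinh\phi_e}z+\cdots\Bigr),\qquad
F_{n-1}=z^{n-1}\Bigl(1-\frac Nz\int x\,d\mu+\cdots\Bigr).
\]
Writing $\pi_j=z^j-s_jz^{j-1}+\cdots$, we obtain
\[
s_{n-1}=N\int x\,d\mu+2\sinh\phi_e\,\Bigl(k+\sigma-\frac\sigma{D_{-1}}\Bigr)+O(\eps).
\]
Hence $\beta_n=s_{n+1}-s_n=2\sigma\sinh\phi_e\,(1/D_0-1/D_1)+O(\eps)$, which is the stated value.

\subsection{Orthogonal polynomials}

Multiply \eqref{RP} by $\ell\sqrt{h_{n-1}}\sqrt w$. By \eqref{local} its last term becomes $O_*(\eps^{L-u})$, which is $O_*(\eps r)$. Lemma \ref{second} and $h_{n-1}=2\pi\kappa^{2k}D_0/D_{-1}+O(\eps)$ give
\[
\psi_{n-1}=\sqrt{\frac{A\,D_0}{2\sinh\phi_e\,D_{-1}}}\;\sum_{j<L}\kappa^{k-j-1/2}\,\omega_j\,\bigl(\psi_{j,\nu}+O_*(\eps)\bigr)+O_*(\eps r),
\qquad \omega_j=\frac{\sqrt{\lambda_j/\eps}}{1+\lambda_j}.
\]
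Since $\lambda_{j+1}/\lambda_j\asymp\eps^2$, we have $\omega_j=O(\eps r)$ unless $j=k$ or $j=k-1$. For these two indices, respectively,
\[
\omega_j=\frac{r_\pm}{1+\eps r_\pm^2}=\frac{r_\pm}{D_0}+O(\eps r).
\]
For the sign $\sigma$ the error is zero. For the other sign, use $(*)$ and $r_{-\sigma}\theta=O(\eps r_\sigma)$. This proves \eqref{Tpsi1}, with the stronger error $O_*(\eps r)$. Shifting $n$ gives \eqref{Tpsi2}.

\subsection{Hilbert transforms}

By \eqref{mult} with $R=f_0$,
\[
\phi_{n-1}(x)=\frac1{(f_0\sqrt w)(x)}\int_\R\frac{(f_0\sqrt w)(x')\,\psi_{n-1}(x')}{x-x'}\,dx'.
\]
On $J$, insert $f_0\sqrt w=\alpha_0(\sqrt W+O_*(\eps))$ and the formula just proved for $\psi_{n-1}$. We have $dx'/(x-x')=dy'/(y-y')$, and
\[
\phi_{j,\nu}(y)=\frac1{\sqrt W(y)}\int\frac{\sqrt W(y')\,\psi_{j,\nu}(y')}{y-y'}\,dy'\qquad(j\ge0).
\]
The errors are bounded by Cauchy--Schwarz and (C). So $J$ contributes the required expression up to $O(\eps r)$, except for the term $\phi_{-1,\nu}$ when $k=0$.

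The contribution of $I$ is $O(1/\alpha_0)=O(\eps^u)$ by Cauchy--Schwarz. If $k\ge1$ this is $O(\eps r_-)$, and we are done.

Let $k=0$. In the basis $(f_j)$ the Gram matrix on $\R$ is $1+T$, with $T\ge0$ and $\operatorname{tr}T=O(\lambda_0)=O(\theta)$. The coordinates of $\pi_{n-1}/h_{n-1}$ are obtained from those of $\bar\pi_{n-1}/\bar h_{n-1}$ by applying $(1+T)^{-1}$. Hence $\psi_{n-1}=\bar\psi_{n-1}+O(\eps+\theta)$ in $L^2(I,dx)$. By \eqref{mult} for the weight $w\mathbf 1_I$, the contribution of $I$ is then $\bar\phi_{n-1}(x)+O(r_-(\eps+\theta))$. Proposition \ref{old} and \eqref{taylor} give
\[
\bar\phi_{n-1}(x)=\frac{\sqrt{2\pi}\,(1+O(\eta))}{F_{n-1}\sqrt w\,\sqrt{x^2-4}}
=\sqrt{\frac A{2\sinh\phi_e}}\;\kappa^{1/2}\,r_-\,W(y)^{-1/2}\,(1+O(\eps)).
\]
This is the missing term, because $D_0D_{-1}=1+O(\theta)$ and $r_-\theta=O(\eps r_+)$. Shifting $n$ gives $\phi_n$, and the theorem is proved. \qed

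\subsection{Comparison with Eynard's formulas}

Our $k$ and $\sigma$ are the $\bar u$ and $\epsilon_u$ of \cite{E}. The formulas of \cite[\S6.3]{E} exclude integer and half-integer $u$, and they are the expansions of ours for small $\theta$. For example,
\[
\gamma_n=1+2\sinh^2\phi_e\;\theta+O(\theta^2+\eps),\qquad
\sqrt{D_0D_{\pm1}}=1+\kappa^{\pm\sigma}\cosh\phi_e\;\theta+O(\theta^2).
\]
The terms of order $\theta^2$ exceed $\eps$ when $u>0$ and $|u-k|>1/4$, so we have kept them. The sum in \eqref{TZ} is stopped at a fixed $L$, in keeping with the restriction in \cite[\S5.1]{E} to few eigenvalues in the new cut.

One may set $t=0$ in the model functions, as in \cite{E}. The errors for $\psi$, $\phi$ and $K$ are then multiplied by $\ln N$, while \eqref{TZ} and \eqref{Trec} are unchanged. This logarithm appears in \cite{C} but not in \cite{E}, and it cannot be removed. Indeed, for $u\to3/4$ both $\psi_n$ and $K_n$ are dominated by $\psi_{0,\nu}$, whose $t$-derivative at $0$ is $y\psi_{0,\nu}/2$, and $t\asymp\eps\ln N$.

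Finally, \cite{E} replaces the factor $\bar Z_N$ by its classical one-cut expansion. This factor involves neither $p$ nor the new cut. For an analytic potential on an interval, with one regular cut in the interior and $\Veff>0$ off the cut, \cite[Proposition 1.2 and \S1.2.1]{BG} gives
\[
\bar Z_N=Z_N^{\rm Gauss}\exp\bigl(-N^2\mathcal F_0-\mathcal F_1+O(N^{-2})\bigr).
\]
Here $Z_N^{\rm Gauss}$ is the partition function of $\ee^{-Nx^2/2}$, and the constants $\mathcal F_0,\mathcal F_1$ do not depend on the choice of such an interval. Inserting this in \eqref{TZ} gives the prefactor of \cite[\S6.1]{E}. The proof of the theorem does not use this expansion.

\section{Conclusion}

With one regular old cut and $n-N=O(\ln N)$, the birth of a cut reduces to an almost diagonal Gram matrix. The old cut enters only through Proposition \ref{old}, and the new one only through Taylor's formula at $e$. The new cut gains an eigenvalue each time one of the numbers $\lambda_j$ crosses $1$, and the sawtooth exponent measures the distance to the nearest crossing.

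We have not treated unbounded $u$, which includes part of the subcritical regime of \cite{M}. Nor have we treated several old cuts or higher order corrections, which are discussed in \cite{BL}.

\appendix
\section{Hermite polynomials}

We prove the classical estimates \eqref{hermite}. The standard formulas \cite[\S5.5]{Sz}, rescaled to $w_0$, are
\[
h=\int H_m^2w_0\,dx=\ee^N\sqrt{\frac{2\pi}N}\,\frac{m!}{N^m},\qquad
H_m(z)=\sqrt{\frac N{2\pi}}\int_\R(z+is)^m\,\ee^{-Ns^2/2}\,ds.
\]
For $0\le m-N\le2$, Stirling's formula gives $h=2\pi+O(1/N)$. The shift $s=\tau+i/\La$ gives
\[
H_m(z)=\La^m\,\ee^{N/(2\La^2)}\sqrt{\frac N{2\pi}}\int_\R\Bigl(1+\frac{i\tau}\La\Bigr)^m\ee^{-iN\tau/\La-N\tau^2/2}\,d\tau.
\]
Since $|(1+\xi)\ee^{-\xi}|\le\ee^{|\xi|^2/2}$ for all complex $\xi$, the integrand is bounded by $(1+|\tau|)^2\ee^{-N(1-|\La|^{-2})\tau^2/2}$. At $\tau=0$ the quadratic part of its phase is $-N(1-\La^{-2})\tau^2/2$. Laplace's method yields $H_m=F_m^0(1+O(1/N))$. By Cauchy's estimate, $H_m'/(NH_m)=g_0'+O(1/N)=\La^{-1}+O(1/N)$.

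Put $v=H_m\hat H_m=\int H_m^2w_0\,(z-x)^{-1}dx$. Integration by parts and \eqref{mult} give
\[
v'=\int\frac{(H_m^2w_0)'}{z-x}\,dx=\frac{2H_m'}{H_m}\,v-N(zv-h),
\]
that is,
\[
v\,\bigl(\sqrt{z^2-4}+O(1/N)\bigr)=h-v'/N.
\]
It remains to see that $v'=O(1)$. Away from the real axis this is clear. Near a real point outside $[-2,2]$ we have $\operatorname{Re}(V_0-2g_0)>0$, so $H_m^2w_0$ is bounded on a fixed disc, and (C) applies. \qed

\end{document}
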